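# The Worst-Case Cycle Length of MPC with Convex Terminal Regions over a Token Bucket Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long the cycle of a cyclic-horizon predictive controller must be when a linear plant with a hold actuator is operated over a token bucket that sustains one transmission every $q>1$ steps. The design of Wildhagen, Müller and Allgöwer uses the cycle length $\lceil q\rceil$ and assumes that the plant sampled with this period is controllable. We show that stabilizability of the plant suffices for terminal ingredients of the same form, and that their worst-case cycle length for plants of order at most $n$ is $\Theta\big(q+\sqrt{nq\log 2q}\big)$. The leading constant is found when $q$ and $n\log q/q$ tend to infinity. For $n,q\ge2$, no convex terminal region allows a worst-case horizon of smaller order, if the feasible set is to have positive volume at a bucket level worth at most one transmission. For fixed even $n$, the largest excess of the cycle length over $\lceil q\rceil$ is expressed exactly by Jacobsthal's function. The lower bounds use specially constructed unstable plants and hold for every bucket size.

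## 1 Introduction

In model predictive control (MPC), recursive feasibility is usually obtained from a control invariant terminal region. With a cyclic horizon, the state only has to return to the region every $M$ steps, so that simpler regions can be used ([2, 3]). Wildhagen, Müller and Allgöwer [1] carried this idea over to economic MPC. Their motivation was a linear plant whose inputs pass through a token bucket, which allows one transmission per $q$ steps on average. They take $M=\lceil q\rceil$, a quadratic terminal cost and an ellipsoidal constraint on the terminal plant state, and they assume that $(A^M,\sum_{i<M}A^iB)$ is controllable. The horizon must be at least $M$, and each of its steps carries a binary decision. The cycle length therefore limits how small the online problem can be made.

The scheme was developed further in [4], and a variant with periodic terminal ingredients was given in [5]. In both variants, as surveyed in [6], the terminal controller transmits every $\lceil q\rceil$ steps. Such equidistant sampling can destroy stabilizability when ratios of eigenvalues are roots of unity ([7]). Kreisselmeier [8] showed for continuous-time plants that periodic nonequidistant sampling avoids the loss of controllability. Periodic communication sequences that preserve reachability were constructed in [9]. Closest to our question is [10], where a sequence that updates each actuator once is shown to preserve controllability if it avoids certain pathological rates. To our knowledge, it has not been determined how many short cycles a plant of given order can rule out under a rate constraint.

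In this note, we answer that question. A plant-independent pattern in the spirit of [8] gives a cycle length of order $nq$, and equidistant sampling can need a period of order $n\log n$ even for fixed $q$ (Remark 2). The true worst-case order turns out to be

$$H(n,q):=q+\sqrt{nq\log (2q)} .$$

Our first contribution is a design that achieves this order for every stabilizable plant, with a terminal cost and region of the form used in [1]. The second is a matching lower bound. It allows nonlinear terminal controllers and state-dependent schedules. It also covers unions of $k$ full-dimensional convex sets, for which it bounds $kM$. When $q\to\infty$ and $n\log q/q\to\infty$, the two bounds agree up to a factor $1+o(1)$. Third, for $n,q\ge2$ we derive a lower bound of the same order on the horizon. It applies to convex regions of any dimension and survives, in a quantitative form, under perturbations of the plant. Finally, for fixed even $n$ we compute the largest excess over $\lceil q\rceil$ exactly. These are worst-case statements: for a generic plant, the choice in [1] works.

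The paper is structured as follows. Section 2 fixes notation and the setup. Terminal ingredients are constructed in Section 3, and obstructions to their existence are derived in Section 4. Section 5 determines the worst-case cycle length and horizon. Section 6 treats plants of fixed order and gives examples.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $(s)_+:=\max\{s,0\}$. Logarithms are natural, and the letter $p$ denotes a prime, except as the plant subscript. The constants $C_0,C_1,\dots$ are positive and absolute.

The group of $T$-th roots of unity is $\Gamma_T$. For a finite set $\Lambda\subset\mathbb C\setminus\{0\}$, the *$T$-clusters* are the nonempty sets $\{\lambda\in\Lambda\mid\lambda^T=\mu\}$, and $m_T(\Lambda)$ is the size of the largest one.

The dimension and codimension of a convex set are those of its affine hull. For a compact set $Z\subset\mathbb R^d$ and a complex row vector $w$, let $\operatorname{wid}(Z,w):=\max_{z,z'\in Z}|w(z-z')|$.

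### 2.2 General Setup

As in [1, Section 5], the plant, the hold actuator and the bucket are

$$\begin{aligned}
x_p(t+1)&=Ax_p(t)+Bu_p(t),\\
u_s(t+1)&=u_p(t):=\gamma(t)u_c(t)+(1-\gamma(t))u_s(t),\\
\beta(t+1)&=\min\{\beta(t)+g-\gamma(t)c,\;b\}.
\end{aligned}$$

Here $\gamma(t)\in\{0,1\}$ is the transmission decision, $1\le g<c\le b$ are integers, and $q:=c/g$. A trajectory is *admissible* if $x_p\in\mathbb X_p$, $u_s,u_c\in\mathbb U_p$ and $\beta\in\mathbb I_{[0,b]}$ throughout. The sets $\mathbb X_p$ and $\mathbb U_p$ are compact and convex, with the origin in their interiors.

With $z:=(x_p,u_s)$ and $v:=u_c-u_s$, we have

$$z(t+1)=Fz(t)+\gamma(t)Gv(t),\qquad F:=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad G:=\begin{bmatrix}B\\I\end{bmatrix}.\tag{1}$$

The overall state is $x=(z,\beta)$, the stage cost is $\ell=x_p^\top Qx_p+u_p^\top Ru_p$ with $Q,R>0$, and the optimal set is $\bar{\mathbb X}=\{0\}\times\mathbb I_{[0,b]}$.

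At time $t$, the MPC minimizes the sum of $\ell$ over $\hat N-(t\bmod M)$ steps plus a terminal cost $V_f$, where $\hat N\ge M$. The minimum is taken over admissible trajectories that end in a terminal region $\mathbb X_f$, and the first input is applied. We write $\mathcal X_{\hat N}$ for the set of states that can be steered admissibly into $\mathbb X_f$ in exactly $\hat N$ steps. Its *volume at level $\beta$* is the Lebesgue measure of $\{z\mid(z,\beta)\in\mathcal X_{\hat N}\}$.

**Definition 1.** A *standard design* of cycle length $M$ consists of

$$V_f(x)=x_p^\top Px_p,\qquad \mathbb X_f=\bar{\mathbb X}\cup\big(\{x_p\mid x_p^\top Px_p\le a\}\times\mathbb U_p\times\mathbb I_{[c-g,b]}\big),$$

with $P>0$ and $a>0$, together with state feedbacks $\kappa_0,\dots,\kappa_{M-1}$. Applied in succession from any $x(0)\in\mathbb X_f$, these must produce an admissible trajectory with $x(M)\in\mathbb X_f$ and

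$$V_f(x(M))+\sum_{t=0}^{M-1}\ell(t)\le V_f(x(0)).\tag{2}$$

By [1, Theorem 1, Corollary 2 and Section 5], an MPC with a standard design is recursively feasible and converges to $\bar{\mathbb X}$ from every state in $\mathcal X_{\hat N}$. If, in addition, the optimal value at time $0$ is bounded by a $\mathcal K_\infty$-function of $\|z\|$, then $\bar{\mathbb X}$ is asymptotically stable.

Our lower bounds concern a much larger class of regions and do not involve the terminal cost.

**Definition 2.** A *region with $k\ge1$ pieces* is a set

$$\mathbb X_f=\bar{\mathbb X}\cup\bigcup_{i=1}^kZ_i\times I_i,$$

with nonempty compact convex sets $Z_i\subseteq\mathbb X_p\times\mathbb U_p$ and nonempty sets $I_i\subseteq\mathbb I_{[0,b]}$. We call it *convex* if $k=1$. It is *solid* if every $Z_i$ has an interior point and $\min I_1\le c$. It is *$M$-step invariant* if from each of its points some admissible trajectory of length $M$ ends in it.

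The region of a standard design is convex, solid and $M$-step invariant.

**Remark 1.** A lower bound on $M$ has to account for the complexity of the region, since the union of the sets visited during one cycle is $1$-step invariant. We therefore bound $kM$. This also covers the $M$-periodic terminal regions of [5]: each of them is convex and $M$-step invariant, and their union is $1$-step invariant with $M$ pieces.

**Definition 3.** Let $n\ge1$ and let $q>1$ be rational.

- $M^*(n,q)$ is the least $L$ such that every stabilizable plant of order at most $n$ has a standard design with $M\le L$, for all weights, constraint sets and buckets with $c/g=q$.
- $M_*(n,q)$ is the largest $L$ such that, for some controllable single-input plant of order at most $n$, every solid $M$-step invariant region with $k$ pieces has $kM\ge L$, for all constraint sets and buckets with $c/g=q$.

Clearly $M_*\le M^*$. Finiteness will follow from Remark 2.

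## 3 Construction of Terminal Ingredients

We spread $r$ transmissions as evenly as possible over the cycle. The resulting pattern respects the bucket, and it is also an arithmetic progression modulo $M$.

**Lemma 1.** Let $r,M$ be coprime positive integers with $r\le M/q$, and let $t_j:=\lceil jM/r\rceil$ for $j\in\mathbb I_{[0,r-1]}$.

a) If $\beta(0)\ge c-g$ and transmissions occur exactly at the $t_j$, then $\beta(t)\ge0$ for $t\le M$, and $\beta(M)\ge c-g$.

b) The residues of the numbers $rt_j$ modulo $M$ are $0,1,\dots,r-1$ in some order.

*Proof.* Since $M/r>1$, the $t_j$ are distinct and lie in $\mathbb I_{[0,M-1]}$. For $1\le t\le M$, exactly $\lfloor(t-1)r/M\rfloor+1$ of them are smaller than $t$. Hence the fractional part $\phi(t)$ of $(t-1)r/M$ satisfies $\phi(t+1)=\phi(t)+r/M-\gamma(t)$ for $1\le t<M$.

We have $\beta(1)\ge0=c\phi(1)$. Since $g\ge cr/M$ and $b\ge c$, induction gives $\beta(t)\ge c\phi(t)$ for $1\le t\le M$. In particular, $\beta(M)\ge c(1-r/M)\ge c-g$.

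For b), the integers $rt_j-jM$ lie in $\mathbb I_{[0,r-1]}$. They are distinct modulo $r$ because $\gcd(r,M)=1$. ∎

Part b) allows us to use the Vandermonde argument that underlies the BCH bound in coding theory ([11]).

**Theorem 1.** Let $(A,B)$ be stabilizable, and let $\Lambda$ consist of $1$ and the eigenvalues of $A$ of modulus at least $1$. Suppose that there is an integer $r$ with

$$m_M(\Lambda)\le r\le M/q,\qquad\gcd(r,M)=1.\tag{3}$$

Then a standard design of cycle length $M$ exists. For every $\hat N\ge M$, the set $\bar{\mathbb X}$ is asymptotically stable with region of attraction $\mathcal X_{\hat N}\supseteq\mathcal B\times\mathbb I_{[0,b]}$, where $\mathcal B$ is a ball around $z=0$. For fixed $\hat N$, the same $P$, $a$ and $\mathcal B$ serve all plants sufficiently close to $(A,B)$.

*Proof.* The pair $(F,G)$ is stabilizable: take $v=Kx_p-u_s$ with $A+BK$ Schur. We first show that (1), lifted over one cycle of the schedule of Lemma 1, is stabilizable too. By the Hautus test, we must show that a row vector $w$ vanishes if

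$$wF^M=\mu w,\qquad|\mu|\ge1,\qquad wF^{M-1-t_j}G=0\quad\text{for all }j.$$

Suppose $w\neq0$. The polynomial $X^M-\mu$ has simple roots, so $w=\sum_{i=1}^sw_i$ with $w_iF=\lambda_iw_i$, where the $\lambda_i\in\Lambda$ are distinct and $\lambda_i^M=\mu$. By (3), $s\le r$, and $\lambda_1/\lambda_i=\zeta_i^{\,r}$ for distinct $\zeta_i\in\Gamma_M$. Multiplying the $j$-th equation by $\lambda_1^{t_j}$ gives

$$\sum_{i=1}^s\zeta_i^{\,rt_j}\,\lambda_i^{M-1}w_iG=0 .$$

By Lemma 1b), the coefficients $\zeta_i^{\,rt_j}$ form an $r\times s$ Vandermonde matrix, which has full column rank. Thus $w_iG=0$ for all $i$. Stabilizability of $(F,G)$ gives $w_i=0$, a contradiction.

Every plant state can therefore be driven to zero asymptotically under this schedule, ignoring the constraints. Since $t_0=0$, we have $x_p(M)=A^Mx_p(0)+\mathbf B\mathbf u$, where $\mathbf u$ collects the $r$ transmitted values. It follows that $(A^M,\mathbf B)$ is stabilizable. Choose $\mathbf K$ such that $\mathbf A:=A^M+\mathbf B\mathbf K$ is Schur. Let $x_p^\top\bar Qx_p$ be the cost of one cycle under $\mathbf u=\mathbf Kx_p$, and choose $P>0$ with

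$$P-\mathbf A^\top P\mathbf A>\bar Q.\tag{4}$$

Now minimize the left side of (2) under the fixed schedule and without constraints. By dynamic programming, the optimal $u_c(t_j)$ is a linear function of $x_p(t_j)$. Take these laws as the $\kappa_t$, with the rule that a transmission is skipped when $\beta<c-g$.

From $\bar{\mathbb X}$, the state $z$ stays zero. From $\beta(0)\ge c-g$, Lemma 1a) shows that nothing is skipped and that $\beta(M)\ge c-g$. Optimality and (4) then give (2). By (2), $V_f(x(0))\le a$ implies $V_f(x(M))\le a$ and $\ell(t)\le a$ for all $t<M$. So all constraints hold once $a$ is small in terms of $P,Q,R,\mathbb X_p,\mathbb U_p$. Inequality (4) is strict, so $\mathbf K$, $P$ and $a$ also work for nearby plants.

Finally, not transmitting for $\hat N\ge q$ steps raises any bucket level to at least $c$. This input is feasible for all $z$ in a small ball $\mathcal B$, uniformly for nearby plants, and its cost is at most a constant times $\|z\|^2$. Outside $\mathcal B$, the optimal value is bounded by compactness. The results of [1] quoted in Section 2 now give asymptotic stability. ∎

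**Remark 2.** For a plant of order $n$ we have $|\Lambda|\le n+1$, so (3) always holds with $r=n+1$ and $M=(n+1)\lceil q\rceil+1$. Equidistant sampling corresponds to $r=1$. A single-input plant with eigenvalues $2e^{\pm i\pi/p}$, where $p$ runs through the first $\lfloor n/2\rfloor$ primes, loses stabilizability for every sampling period that is at least $2$ and smaller than the next prime. That prime has order $n\log n$.

## 4 Obstructions to Invariance

In this section, we show that the inequality $m_M\le M/q$ in (3) has a necessary counterpart, even if the schedule may depend on the state. We use an elementary fact about convex sets.

**Lemma 2.** Let $Y\subseteq Z\subset\mathbb R^d$ be nonempty, compact and convex, with $\operatorname{vol}Y\ge\delta\operatorname{vol}Z$ in the affine hull of $Z$. Then $\operatorname{wid}(Y,w)\ge(\delta/d)\operatorname{wid}(Z,w)$ for every complex row vector $w$.

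*Proof.* Since $\operatorname{wid}(\cdot,w)=\max_\varphi\operatorname{wid}(\cdot,\operatorname{Re}(e^{i\varphi}w))$, we may assume that $w$ is real. We may also assume that $\operatorname{wid}(Z,w)>0$ and that $w$ has norm one on the span of $Z-Z$.

Let $\alpha$ be the largest volume of a section of $Z$ by a level set of $w$. Then $\operatorname{vol}Y\le\alpha\operatorname{wid}(Y,w)$. The two cones over a largest section, with apexes at a minimizer and a maximizer of $w$ on $Z$, give $\operatorname{vol}Z\ge\alpha\operatorname{wid}(Z,w)/d$. ∎

Let $\Sigma$ be a finite nonempty set of roots of unity that is closed under conjugation, and let $L\ge1$ be an integer. A *$(\Sigma,L)$-plant* is a real single-input plant of order $|\Sigma|$ in controllable canonical form, with spectrum $\rho\Sigma$, where

$$\rho>2(L+1)(|\Sigma|+1).\tag{5}$$

The matrix $F$ is then invertible and has the simple eigenvalues $\rho\Sigma\cup\{1\}$. Define

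$$\Delta_T:=\sum_{E\text{ a }T\text{-cluster of }\Sigma}\big(|E|-\lfloor T/q\rfloor\big)_+ .$$

We regard $\bar{\mathbb X}$ as an additional piece $Z_0\times I_0$, and write $\beta_i:=\min I_i$.

**Lemma 3.** Let a region with $k$ pieces be $M$-step invariant for a $(\Sigma,L)$-plant, with $kM\le L$. Then for every $i\in\mathbb I_{[0,k]}$ there are $j\in\mathbb I_{[0,k]}$ and $T\in\mathbb I_{[1,kM]}$ such that

$$\Delta_T\le\operatorname{codim}Z_j\le\operatorname{codim}Z_i+\frac{\beta_i}{c}+\frac{kM}{q}.\tag{6}$$

*Proof.* For a schedule $\gamma\in\{0,1\}^M$, let $|\gamma|$ be its number of transmissions, and let $\mathcal R(\gamma):=\operatorname{span}\{F^{M-1-t}G\mid\gamma(t)=1\}$. This space has dimension at most $|\gamma|$.

In a first step, we assign one schedule and one successor to each piece. Fix $i\ge1$. For each pair $(\gamma,j)$ with

$$c|\gamma|\le\beta_i-\beta_j+gM,\tag{7}$$

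consider the compact convex set $\{z\in Z_i\mid F^Mz\in Z_j+\mathcal R(\gamma)\}$. These sets cover $Z_i$. Indeed, an admissible trajectory from $(z,\beta_i)$ into the $j$-th piece has $\beta_j\le\beta(M)\le\beta_i+gM-c|\gamma|$.

There are at most $(k+1)2^M$ such sets, so one of them, $Y_i$, contains at least the fraction $2^{-M}/(k+1)$ of the relative volume of $Z_i$. Call its pair $(\gamma^i,\pi(i))$. For $i=0$, put $\gamma^0=0$, $\pi(0)=0$ and $Y_0=Z_0$. Since $\dim Y_i=\dim Z_i$ and $F$ is invertible,

$$\operatorname{codim}Z_{\pi(i)}\le\operatorname{codim}Z_i+|\gamma^i|.\tag{8}$$

Moreover, if $w$ annihilates $\mathcal R(\gamma^i)$, Lemma 2 gives

$$\operatorname{wid}(Z_{\pi(i)},w)\ge\operatorname{wid}(Y_i,wF^M)\ge\theta\operatorname{wid}(Z_i,wF^M),\tag{9}$$

where $\theta^{-1}:=(k+1)2^M(|\Sigma|+1)$. By (5), $\theta\rho^M>1$.

Next, iterate $\pi$ from the given index $i$. After at most $k$ steps, it reaches an index $j$ that lies on a cycle of $\pi$. Summing (7) and (8) along the way proves the second inequality in (6).

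Since $0$ is a fixed point of $\pi$, the cycle has length $k'\le k$. Put $T:=k'M$ and concatenate the schedules around the cycle, starting at $j$. The levels cancel in the sum of (7), so this schedule has at most $\lfloor T/q\rfloor$ transmissions.

A $T$-cluster $E$ yields a left eigenspace of $F^T$ of dimension $|E|$, with an eigenvalue of modulus $\rho^T$. Within it, impose $wF^{T-1-t}G=0$ for each transmission time $t$. A subspace of dimension at least $(|E|-\lfloor T/q\rfloor)_+$ remains. For $w$ in this subspace and $1\le l\le k'$, the vector $wF^{T-lM}$ annihilates the space $\mathcal R$ of the $l$-th schedule. Applying (9) $k'$ times gives

$$\operatorname{wid}(Z_j,w)\ge\theta^{k'}\operatorname{wid}(Z_j,wF^T)=(\theta\rho^M)^{k'}\operatorname{wid}(Z_j,w).$$

Hence $w$ vanishes on $Z_j-Z_j$. The subspaces belonging to different clusters are independent, so $\operatorname{codim}Z_j\ge\Delta_T$. ∎

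**Corollary 1.**

a) If $m_T(\Sigma)>T/q$ for all $T\le L$, then $M_*(|\Sigma|,q)>L$. In particular, $M_*(n,q)\ge\lceil q\rceil$ for all $n\ge1$.

b) In the situation of Lemma 3, suppose that $\mathcal X_{\hat N}$ has positive volume at some level $\beta\le c$. Then $\Delta_T\le1+(\hat N+kM)/q$ for some $T\in\mathbb I_{[1,kM]}$.

*Proof.* a) Suppose that a $(\Sigma,L)$-plant has a solid $M$-step invariant region with $kM\le L$, and apply (6) with $i=1$. Since $\Delta_T\ge1$, we must have $j=0$. Then $|\Sigma|+1\le1+L/q<1+m_L(\Sigma)$, which is impossible. For the last claim, take $\Sigma=\{1\}$ and $L=\lceil q\rceil-1$.

b) There are finitely many schedules and pieces. So a set of states $z$ of positive volume is steered into one piece $i$ by one schedule $\gamma$ of length $\hat N$. As in (7) and (8), $\operatorname{codim}Z_i\le|\gamma|\le(\beta-\beta_i+g\hat N)/c$. Insert this into (6). ∎

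**Remark 3.** The large modulus (5) is only needed to defeat state-dependent choices. If all points of $Z_i\times\{\beta_i\}$ use the same schedule and move to the same piece, as in [1, 5, 6], we can take $Y_i=Z_i$ and $\theta=1$. Any $\rho>1$ then suffices.

## 5 Worst-Case Cycle Length and Horizon

It remains to find how many eigenvalues are needed to block all cycle lengths up to $L$. Call a positive integer *$y$-rough* if it has no prime factor $p\le y$. Let $\Phi(L,y)$ count the $y$-rough integers $d\le L$, and let

$$W(L,y):=\sum_{d\le L,\ d\ y\text{-rough}}d\,\lfloor L/d\rfloor .$$

We bound the required number of eigenvalues from both sides in terms of $W(L,y)/q$, beginning with a construction.

**Lemma 4.** For every integer $L\ge q$ there is a conjugation-closed set $\Sigma_L$ of roots of unity such that

a) $m_T(\Sigma_L)>T/q$ for all $T\le L$,

b) if $q\ge2$, then $\Delta_T\ge L/(4q)$ for all $T\le L/4$,

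c) $|\Sigma_L|\le L^2$, and for all $y\in[2,q]$,

$$|\Sigma_L|\le\frac{W(L,y)}q+2\Phi(L,y)+\frac{4L^2y}{q^2}.$$

*Proof.* Let $\mathcal D$ be the set of integers in $(L/q,L]$ that have no proper divisor in this interval. For $d\in\mathcal D$, choose a conjugation-closed set $E_d\subseteq\Gamma_d$ with

$$d\lfloor L/d\rfloor/q<|E_d|\le d\lfloor L/d\rfloor/q+2 .$$

This is possible because the left side is smaller than $d$ and conjugation orbits have at most two elements. Let $\Sigma_L$ be the union of these sets and of all $\Gamma_d$ with $d\le L/q$.

If $L/q<T\le L$, then $T$ has a divisor $d\in\mathcal D$, and $E_d$ lies in one $T$-cluster. The number $d\lfloor L/d\rfloor$ is at least $T$ and exceeds $L/2$. This gives a) and b) for such $T$.

If $T\le L/q$, then $\Gamma_T\subseteq\Sigma_L$, which gives a). The largest multiple $T'\le L/q$ of $T$ exceeds $L/(2q)$, and $\Gamma_{T'}$ consists of $T'/T$ clusters of size $T$. For $q\ge2$, this yields $\Delta_T\ge T'(1-1/q)\ge L/(4q)$.

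The first bound in c) holds since $\Sigma_L\subseteq\bigcup_{d\le L}\Gamma_d$. For the second, the $y$-rough $d\in\mathcal D$ contribute at most $W(L,y)/q+2\Phi(L,y)$ points. If $d\in\mathcal D$ has a prime factor $p\le y$, then $d/p\le L/q$. There are at most $Ly/q$ such $d$, and each contributes at most $3L/q$ points. The full groups contribute at most $(L/q)^2$ points. ∎

For the converse, we must exclude that rotated clusters share points more efficiently than the sets $E_d$ do. Rogers' theorem states that a union of cosets in a finite cyclic group is smallest when all cosets contain the identity ([12, pp. 242–244]; see also [13]). Its idea of treating one prime at a time extends to partially filled cosets.

**Lemma 5.** For every finite nonempty $\Lambda\subset\mathbb C\setminus\{0\}$ and every integer $L\ge1$, there is a set $\Lambda'$ of roots of unity with $|\Lambda'|\le|\Lambda|$ and $|\Lambda'\cap\Gamma_T|\ge m_T(\Lambda)$ for all $T\le L$.

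*Proof.* Let $\Gamma:=\Gamma_{L!}$. Choose a representative of each coset of $\Gamma$ that meets $\Lambda$, and divide each point of $\Lambda$ by its representative. For $T\le L$, every $T$-cluster lies in one coset. So the image $\Lambda'\subseteq\Gamma$ has at least $m_T(\Lambda)$ points in some coset $a_T\Gamma_T$ with $a_T\in\Gamma$.

Fix $p\le L$ and write $\Gamma=\Gamma'\times\Gamma''$, where $\Gamma'$ is the cyclic Sylow $p$-subgroup. List $\Gamma'$ by nondecreasing element order, so that every subgroup is an initial segment. Replace each fiber $\Lambda'\cap(\Gamma'\times\{e\})$ by the initial segment of the same size, and replace the $\Gamma'$-component of each $a_T$ by $1$.

This preserves $|\Lambda'|$ and does not decrease any $|\Lambda'\cap a_T\Gamma_T|$. Indeed, in each fiber the two sets keep their sizes and become nested. After all primes have been treated, every $a_T$ equals $1$. ∎

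**Lemma 6.** Let $L\ge2q$ be an integer and $2\le y\le L$. If no $M\le L$ admits an $r$ satisfying (3), then

$$|\Lambda|\ge\frac{W(L,y)}q-\frac{L^2}{qy}-3L^2\sum_{p>y}\frac1{p^2}.$$

*Proof.* Take $\Lambda'$ from Lemma 5. For a $y$-rough $d\in(L/y,L]$, put

$$s:=\lfloor L/d\rfloor<y,\qquad T:=sd,\qquad\eta(d):=\sum_{p\mid d}1/p .$$

Then $\gcd(s,d)=1$, $q<T\le L$ and $d\eta(d)\ge1$. Let $r$ be the largest integer in $[1,T/q]$ that is coprime to $T$. By hypothesis, $|\Lambda'\cap\Gamma_T|>r$.

The interval $(r,T/q]$ contains at least $(T/q-r)/s-1$ integers congruent to $1$ modulo $s$. By maximality of $r$, none of them is coprime to $d$. By the Chinese remainder theorem, at most $d\eta(d)$ integers in $[1,T]$ have both properties. Hence

$$T/q-r\le s(1+d\eta(d))\le2T\eta(d).$$

An element of $\Gamma_T$ whose order is not a multiple of $d$ lies in $\Gamma_{T/p}$ for some $p\mid d$. There are at most $T\eta(d)$ such elements. Therefore $\Lambda'$ contains at least $T/q-3L\eta(d)$ elements whose order has the form $s'd$ with $s'\mid s$.

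Such an order determines $d$, as its largest $y$-rough divisor. We may thus sum over $d$. The omitted integers $d\le L/y$ contribute at most $L^2/y$ to $W(L,y)$, and the sum of $\eta(d)$ over the $y$-rough $d\le L$ is at most $L\sum_{p>y}p^{-2}$. ∎

To evaluate $W$, we use Buchstab's function $\omega$. It is the continuous function with $\omega(\xi)=1/\xi$ on $[1,2]$ and $(\xi\omega(\xi))'=\omega(\xi-1)$ for $\xi>2$. We quote from [14, Chapter III.6] that $1/2\le\omega\le1$ and that, uniformly for $X\ge y\ge2$,

$$\Phi(X,y)=\frac{X\,\omega(\log X/\log y)-y}{\log y}+O\Big(\frac X{(\log y)^2}\Big).\tag{10}$$

The defining equations give $|\xi\omega'(\xi)|\le1$ for $\xi\ne2$, and so

$$|\omega(\xi)-\omega(\xi')|\le|\log(\xi/\xi')|.\tag{11}$$

We also use $\sum_{p>y}p^{-2}=O(1/(y\log y))$, which follows from Chebyshev's estimate.

**Lemma 7.** As $y\to\infty$ and $L/y\to\infty$,

$$W(L,y)\sim\frac{\pi^2}{12}\;\omega\Big(\frac{\log L}{\log y}\Big)\frac{L^2}{\log y}.$$

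*Proof.* By (10) and (11), $\Phi(\tau L,y)\sim\tau L\,\omega(\log L/\log y)/\log y$ for each fixed $\tau\in(0,1]$. Thus the numbers $d/L$, with $d\le L$ $y$-rough, become uniformly distributed in $[0,1]$. The function $\tau\lfloor1/\tau\rfloor$ is bounded and Riemann integrable, with integral $\sum_{s\ge1}\int_0^{1/s}\tau\,d\tau=\pi^2/12$. Hence $W(L,y)\sim(\pi^2/12)L\,\Phi(L,y)$. ∎

We can now state the main result.

**Theorem 2.**

a) For all $n\ge1$ and all rational $q>1$,

$$C_1H(n,q)\le M_*(n,q)\le M^*(n,q)\le C_2H(n,q).$$

b) If $q\to\infty$ and $n\log q/q\to\infty$, then

$$M_*(n,q)\sim M^*(n,q)\sim\frac1\pi\sqrt{\frac{12\,nq\log q}{\omega(\xi)}},\qquad\xi:=\frac{\log(nq\log q)}{2\log q}.$$

*Proof.* Let $T^*(n,q)$ be the least $L$ such that every $\Lambda$ with at most $n+1$ points satisfies (3) for some $M\le L$ and some $r$. It is nondecreasing in both arguments, and $M_*\le M^*\le T^*$ by Theorem 1.

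We begin with b). Let $L_1$ be the expression on the right, and note that $L_1/q\to\infty$ and $n\to\infty$. Fix $\tau>0$ and put

$$L:=\lceil\tau L_1\rceil,\qquad y_-:=\frac q{(\log q)^2},\qquad y_+:=q\min\big\{\log q,\sqrt{L/q}\big\}.$$

Then $\log y_\pm\sim\log q$, $L/y_\pm\to\infty$ and $\log L/\log y_\pm\sim\xi$. Lemma 7 and (11) give $W(L,y_\pm)/q\sim\tau^2n$.

The remaining terms in Lemma 4c) with $y=y_-$ are $O(L/\log q)$ and $4L^2/(q\log^2q)$. Those in Lemma 6 with $y=y_+$ are $L^2/(qy_+)$ and $O(L^2/(y_+\log q))$. All four are $o(L^2/(q\log q))=o(n)$.

If $\tau<1$, then eventually $|\Sigma_L|\le n$, and Corollary 1a) gives $M_*>L$. If $\tau>1$, then the bound in Lemma 6 eventually exceeds $n+1$, so $T^*\le L$. This proves b), and also $T^*\sim L_1$.

For the upper bound in a), note that $L_1\le(\sqrt{24}/\pi)\sqrt{nq\log q}$ and $\sqrt{24}/\pi<2$. Hence there is an absolute integer $C\ge2$ such that $T^*(n,q)\le2\sqrt{nq\log q}$ whenever $q\ge C$ and $n\ge Cq/\log q$. For $q\ge C$ and arbitrary $n$, replacing $n$ by $n+\lceil Cq/\log q\rceil$ gives $T^*=O(H)$. For $q<C$, we have $T^*(n,q)\le T^*(n,C)=O(\sqrt n)=O(H)$.

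For the lower bound in a), Lemma 4c) gives

$$|\Sigma_L|\le\frac{C_0L^2}{q\log(2q)}\qquad\text{for all integers }L\ge q.$$

For $q<4$ this follows from $|\Sigma_L|\le L^2$. For $q\ge4$, take $y=\sqrt q$ and use $W\le L\Phi$ together with (10). Now set

$$L:=\Big\lfloor\sqrt{nq\log(2q)/C_0}\Big\rfloor.\tag{12}$$

If $L\ge q$, then $|\Sigma_L|\le n$ and hence $M_*>L$. Since $M_*\ge q$ always holds, we obtain $M_*\ge\max\{q,L+1\}\ge C_1H$ in every case. ∎

One might hope to escape this bound with a lower-dimensional region, such as a terminal equality constraint or a subset of the controllable subspace of the sampled plant. The next result shows that the length saved in the cycle is then needed to reach the region.

**Theorem 3.** For all $n\ge2$ and rational $q\ge2$, there is a controllable single-input plant of order at most $n$ with the following property, for all constraint sets and all buckets with $c/g=q$. If a region with $k$ pieces of any dimensions is $M$-step invariant, and $\mathcal X_{\hat N}$ has positive volume at some level $\beta\le c$, then

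$$\hat N+kM\ge C_3H(n,q).$$

In particular, a cyclic-horizon MPC with such a convex region needs $\hat N\ge C_3H(n,q)/2$.

*Proof.* Take $L$ from (12). If $L\ge8q$, use a $(\Sigma_L,L)$-plant. Were $\hat N+kM<L/8$, Corollary 1b) and Lemma 4b) would give $L/(4q)<1+L/(8q)$, which contradicts $L\ge8q$.

If $L<8q$, use a $(\{1,-1\},\lceil q\rceil)$-plant. Here $\Delta_T=2$ for all $T<q$, so Corollary 1b) excludes $\hat N+kM<q$.

In both cases, $\hat N+kM\ge\max\{q,L/8\}\ge C_3H$. The last claim follows from $k=1$ and $\hat N\ge M$. ∎

By Theorem 1 and the bound $T^*=O(H)$, a horizon of order $H(n,q)$ is also sufficient. Almost every perturbation of our plants satisfies the controllability assumption of [1], since its failure is a proper algebraic condition. However, short horizons are then feasible only on very small sets.

**Corollary 2.** Fix the plant of Theorem 3, together with weights, constraint sets and a bucket with $c/g=q$. There is a ball $\mathcal B$ around $z=0$ such that, for every $\epsilon>0$, all plants in some neighborhood of this plant have the following properties.

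a) For every $M$-step invariant region with $k$ pieces and every $\hat N$ with $\hat N+kM<C_3H(n,q)$, the set $\mathcal X_{\hat N}$ has volume less than $\epsilon$ at each level $\beta\le c$.

b) A standard design with $\hat N=M=O(H(n,q))$ is feasible and stabilizing on $\mathcal B\times\mathbb I_{[0,b]}$.

*Proof.* Part b) follows from Theorem 1 and $T^*=O(H)$.

If a) fails, there are counterexamples whose plants converge to the fixed one. Pass to a subsequence on which $k,M,\hat N,\beta$ and the $I_i$ are constant. By Blaschke's selection theorem, we may also assume that each $Z_i$ converges in the Hausdorff metric to a compact convex set.

The constraint sets are compact, and limits of admissible trajectories are admissible for the limit plant. Hence the limit region is $M$-step invariant. For the same reason, a state that is feasible for infinitely many of the counterexamples is feasible for the limit problem. By the reverse Fatou lemma, these states have volume at least $\epsilon$ at level $\beta$. This contradicts Theorem 3. ∎

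## 6 Application: Plants of Fixed Order

For a plant of small order, the relevant question is how many steps may have to be added to the cycle length $\lceil q\rceil$ of [1]. Jacobsthal's function $J(\nu)$ is the least integer $J$ such that, for any set of at most $\nu$ primes, every $J$ consecutive integers include one that is divisible by none of these primes.

**Theorem 4.** For all $\nu\ge1$ and rational $q>1$,

$$M^*(2\nu,q)\le\lceil q\rceil+J(\nu)-1 .$$

For each $\nu$, there are infinitely many integers $q$ with $M_*(2\nu,q)=M^*(2\nu,q)=q+J(\nu)-1$.

*Proof.* The set $\Lambda$ of Theorem 1 is conjugation-closed, contains $1$ and has at most $2\nu+1$ points. Given a set $\mathcal P$ of primes, call $\lambda,\lambda'\in\Lambda$ equivalent if $\lambda/\lambda'$ is a root of unity whose order has no prime factor in $\mathcal P$. Conjugation permutes the classes. The number $e$ of classes that it does not fix is even and at most $2\nu$.

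Start with $\mathcal P=\emptyset$. As long as some equivalent pair has a ratio whose order is divisible by an odd prime $p$, add $p$ to $\mathcal P$. This splits at least one class.

The parts of a nonfixed class are nonfixed. A fixed class has at most one fixed part. To see this, let $\lambda,\lambda'$ lie in fixed parts of the same class. Then $\lambda/\bar\lambda$ and $\lambda'/\bar\lambda'$ have orders prime to $p$. Since $|\lambda|=|\lambda'|$, their quotient is $(\lambda/\lambda')^2$. So $\lambda/\lambda'$ has order prime to $p$, and the two parts coincide.

Thus each added prime increases $e$, by at least two since $e$ is even. The process stops after at most $\nu$ primes. If it uses exactly $\nu$, there are $2\nu$ nonfixed classes besides the class of $1$, so all classes are singletons. Otherwise, adding the prime $2$ makes them singletons.

In either case $|\mathcal P|\le\nu$, and $m_M(\Lambda)=1$ for every $M$ without a prime factor in $\mathcal P$. One such $M$ lies between $\lceil q\rceil$ and $\lceil q\rceil+J(\nu)-1$. It satisfies (3) with $r=1$.

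Conversely, there are a set $\mathcal P$ of at most $\nu$ primes and integers $q,\dots,q+J(\nu)-2$ that each have a factor in $\mathcal P$. Shifting by multiples of $\prod_{p\in\mathcal P}p$ gives infinitely many such $q\ge J(\nu)\ge2$. Let $\Sigma:=\{e^{\pm i\pi/p}\mid p\in\mathcal P\}$. Then $m_T(\Sigma)\ge1>T/q$ for $T<q$, and $m_T(\Sigma)\ge2>T/q$ for $q\le T\le q+J(\nu)-2$. Corollary 1a) completes the proof. ∎

**Remark 4.** For large $\nu$, the function $J(\nu)$ is at least a constant times $\nu(\log\nu)^2\log\log\log\nu/\log\log\nu$ by [15], and it is $O((\nu\log\nu)^2)$ by [16]. The recent preprint [17] gives $O(\nu^2/(\log\log3\nu)^2)$. In particular, no bound of the form $M\le\lceil q\rceil+O(n)$ holds for standard designs and all stabilizable plants. Finding the best additive bound is equivalent to Jacobsthal's problem.

As an illustration, take the order $n=4$ of the batch reactor in [1, 5], and let $\Sigma=\{\pm i,e^{\pm i\pi/3}\}$. For the bucket of [1], where $q=3$, this set blocks all cycle lengths up to $4$. Any two primes leave one of $3,4,5$ available, so the proof of Theorem 4 gives $M_*(4,3)=M^*(4,3)=5$. For the bucket of [5], where $q=8$, the same set blocks all lengths up to $10$. Since $J(2)=4$, we obtain $M_*(4,8)=M^*(4,8)=11$.

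To see the benefit of nonequidistant schedules, let $q=3$ and take a $(\Sigma,6)$-plant of order nine with

$$\Sigma=\{1,\;e^{\pm2\pi i/3},\;\pm i,\;e^{\pm i\pi/5},\;e^{\pm i\pi/7}\}.$$

Since $m_T(\Sigma)\ge2$ for $3\le T\le10$, equidistant sampling with any of these periods destroys stabilizability. Together with $m_6(\Sigma)=3$, this gives $m_T(\Sigma)>T/3$ for all $T\le6$, so no standard design with $M\le6$ exists. On the other hand, $m_7(\Lambda)=2$, and (3) holds with $r=2$. The shortest standard design therefore has $M=7$, and it can be realized with transmissions at the times $0$ and $4$.
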